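# A Short Convergence Proof for Distributed Value Iteration in Nonlinear Multi-Agent Systems under Uniform Bounds on the Feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence theorem of Li, Yang, Zhang, Li and Xu (arXiv:2604.05443) for a distributed approximation of the Hamilton-Jacobi-Bellman equation. Three examples show that the theorem is false in its printed generality, in one case for linear agents with diagonal weights. All of its conclusions, including the joint limit in the two iteration indices, are then proved under added hypotheses. The control weight must be block diagonal. Uniformly in both indices, the feedbacks must be locally bounded and locally Lipschitz, and the closed-loop fields must grow at most linearly. The proof uses one averaging lemma, one descent inequality and Gronwall's inequality, and does not rely on convergence of the centralized iteration. For analytic agents on short horizons, the bounds on the iterates are verified on the ball where they are needed.

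*Key words:* Nonlinear multi-agent systems; Distributed algorithm; Policy iteration; Convergence.

## 1 Introduction

Optimal feedback design for a nonlinear system leads to the Hamilton-Jacobi-Bellman (HJB) equation, which can seldom be solved in closed form. A standard remedy is to solve a sequence of linear equations, each giving the cost of the current feedback. This method is usually called policy iteration. It is called value iteration in [1], and we keep that name.

The centralized iteration has a long history. [2] and [3] developed it for continuous-time nonlinear systems. [4] analyzed it as a Newton method. [5] passed to the limit in a constrained problem by assuming equicontinuity of the derivatives of the iterates. [6] pointed out that the deterministic iteration can be ill-posed and studied a semi-discrete substitute. [7] examined the regularity of the iterates and the invariance of their domains. [8] obtained convergence rates for viscous equations, where diffusion controls the gradient error.

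When each agent knows only its own model, the iteration has to be combined with consensus. [9] analyzed distributed optimization by separating the network mean from the disagreement. [10] solved a linear quadratic problem distributively, taking the consensus limit first and the outer limit afterwards. [1] extended this construction to nonlinear agents. Its Theorem 1 asserts convergence as the outer index $k$ and the consensus index $s$ tend to infinity jointly.

The argument in [1] is the only one known to us. It freezes $k$, proves consensus for three recursions, and compares them with three auxiliary recursions. It then invokes continuous dependence for linear partial differential equations (PDEs) and quotes two outside convergence theorems, one of them for the centralized iteration. However, its threshold for $s$ may depend on $k$, and the theorem does not hold as printed (Examples 1–3).

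In this paper, we prove every conclusion of that theorem under Assumptions 1 and 2 below. **The result thus falls short of the printed statement in its hypotheses, and the examples show that some such restriction is unavoidable.**

- Assumption 1 makes the control weight block diagonal. This is used without comment in the proof of Theorem 2 of [1].
- Assumption 2 asks for growth and local Lipschitz bounds on the feedbacks, uniformly in $k$ and $s$. The appendix of [1] appeals to a uniform Lipschitz property without specifying it. Ours is a condition on the iterates and does not follow from Lipschitz continuity of the dynamics.

The simplification comes from comparing each agent directly with the optimal value function. The value error is an integral of averaged *squared* feedback errors. Conversely, the squared feedback error is bounded by the value error, up to a vanishing term. Gronwall's inequality closes this loop for both indices at once, so no auxiliary recursion, PDE stability theorem or centralized convergence theorem is needed.

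The ingredients are classical. The first relation is the completion of squares from verification theory, equivalently the quadratic Newton remainder used in [8]. The second adapts Glaeser's inequality for nonnegative functions [11]. The splitting into mean and disagreement is as in [1,9,10], and the exponentially weighted norm is Bielecki's [12].

Section 2 describes the setting and Section 3 proves two lemmas. Section 4 states the convergence theorems. Section 5 tests the assumptions on particular systems and gives the counterexamples. The two longer proofs are in the appendices.

We use the following notation. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or induced norm, and $\|v\|_S^2=v'Sv$. A point $z\in\mathbb R^{nN}$ has blocks $z_i\in\mathbb R^n$, the matrix $E_i$ embeds $\mathbb R^n$ as the $i$th block, and $\nabla$ is the gradient in $z$. The undirected communication graph has neighbor sets $\mathcal N_i$ and Laplacian $\mathcal L$. Constants $C$ may change from line to line but never depend on $i,k,s$. Finally,
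$$\overline{\lim}\;a^k_{i,s}=\lim_{W\to\infty}\sup\{a^k_{i,s}:\ 1\le i\le N,\ k>W,\ s>W\}.$$
Shifting $k$ or $s$ by one does not change this quantity. Convergence as $k,s\to\infty$ means that $\overline{\lim}$ of the error is zero.

## 2 Problem formulation

Following [1], consider $N$ agents
$$\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad x_i(0)=x_{i0},\qquad t\in[0,T],\tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $f_i,g_i$ of class $C^1$. Their common cost is
$$J=\frac12\int_0^T(x'Qx+u'Ru)\,dt,\qquad Q\succeq0,\quad R\succ0.\tag{2}$$
Put $f(z)=\sum_iE_if_i(z_i)$, $g(z)=\mathrm{diag}\{g_i(z_i)\}$ and $x_0=\sum_iE_ix_{i0}$. Let $R_i$ be the $i$th diagonal block of $R$. The private data of agent $i$ determine, for $v\in\mathbb R^m$,
$$\phi_i(z,v)=NE_i[f_i(z_i)+g_i(z_i)v],\qquad \psi_i(z,v)=\frac N2\,[z_i'(Qz)_i+v'R_iv].\tag{3}$$

Every exchange of information in the algorithm has the same form. Given *inputs* $b_{i,s}$, agent $i$ updates
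$$y_{i,s}=y_{i,s-1}+\delta_s(b_{i,s}-y_{i,s-1})+\frac1\kappa\sum_{j\in\mathcal N_i}(y_{j,s-1}-y_{i,s-1}),\qquad s\ge1.\tag{4}$$
This recursion is linear, and it is preserved when a common constant is added to all $y_{i,s}$ and $b_{i,s}$. With $G=I-\mathcal L/\kappa$ and $Y=\frac1N1_N1_N'$, we assume throughout that
$$\delta_s>0,\qquad \delta_s\to0,\qquad \sum_s\delta_s=\infty,\qquad \theta:=\|G-Y\|<1.\tag{5}$$

**Problem 1.** Find conditions under which the distributed iteration of [1], built from (3) and (4), converges to the optimal solution of (1)–(2) as $k,s\to\infty$.

**Remark 1.** In [1] the matrix $G-Y$ is required to be "Hurwitz". Since it annihilates $1_N$, this must mean $\theta<1$, which is the property used there. The condition $\sum_s\delta_s^2<\infty$ of [1] is not needed here.

## 3 Preliminaries on global optimal controller and consensus

As in [1], we suppose that the HJB equation
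$$\partial_tV+\min_v\Big\{\nabla V'(f+gv)+\tfrac12z'Qz+\tfrac12v'Rv\Big\}=0,\qquad V(T,\cdot)=0,\tag{6}$$
has a $C^1$ solution $V(t,z)$. The minimizer $u^*=-R^{-1}g'\nabla V$ is the global optimal controller. Write
$$F=f+gu^*,\qquad l=\tfrac12z'Qz+\tfrac12\|u^*\|_R^2,$$
and let $x(t)$ solve $\dot x=F(t,x)$ with $x(0)=x_0$.

**Lemma 1.** *If $R$ is block diagonal, then for all $v_1,\dots,v_N\in\mathbb R^m$,*
$$\frac1N\sum_i\big[\partial_tV+\nabla V'\phi_i(z,v_i)+\psi_i(z,v_i)\big]=\frac12\sum_i\|v_i-u_i^*(t,z)\|_{R_i}^2.\tag{7}$$

**Proof.** By (3), the left side is $\partial_tV$ plus the expression in braces in (6). It is therefore quadratic in $v$, with Hessian $R$, minimizer $u^*$ and minimum zero. ∎

The next lemma contains all that we need about the network. Let $y_s$ and $b_s$ be the vectors stacked over the agents, and let $\bar y_s$ and $\bar b_s$ be the means over the agents.

**Lemma 2.** *Consider the recursion (4).*

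*(a) There is a constant $\Gamma$, depending only on $G$ and $(\delta_s)$, such that $\|y_{i,s}\|\le\Gamma\beta$ whenever all initial values and inputs have norm at most $\beta$.*

*(b) Let the initial values and inputs depend on $k$ and on a parameter $\omega$, and be uniformly bounded. Then, for scalar and vector data respectively,*
$$\overline{\lim}\,\sup_\omega y^k_{i,s}\le\overline{\lim}\,\sup_\omega\bar b^k_s,\qquad \overline{\lim}\,\sup_\omega\|y^k_{i,s}\|\le\overline{\lim}\,\sup_\omega\|\bar b^k_s\|.$$

**Proof.** In each coordinate, (4) reads $y_s=(G-\delta_sI)y_{s-1}+\delta_sb_s$. Choose $s_0$ such that $2\delta_s\le1-\theta$ for $s>s_0$. The symmetric matrix $G$ has the eigenvalue $1$, and its other eigenvalues lie in $[-\theta,\theta]$. With $\gamma_s=\|G-\delta_sI\|$, we get
$$\|y_s\|\le\gamma_s\|y_{s-1}\|+\delta_s\|b_s\|,\qquad \gamma_s=1-\delta_s\ \text{ for }s>s_0.\tag{8}$$
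After $s_0$ steps the right side is a convex combination, which proves (a).

For scalar data in (b), part (a) shows that the disagreement $\sigma_s=(I-Y)y_s$ satisfies $\|\sigma_s\|\le\theta\|\sigma_{s-1}\|+C\delta_s$. It thus tends to zero uniformly in $k$ and $\omega$. The mean satisfies $\bar y_s=(1-\delta_s)\bar y_{s-1}+\delta_s\bar b_s$. If $\bar b^k_s\le\beta$ for all $\omega$ and all $k,s>W\ge s_0$, then for these indices
$$\bar y^k_s-\beta\le C\prod_{\nu=W+1}^s(1-\delta_\nu),$$
and the product tends to zero. This gives the first inequality. For the second, apply the first to the inner product with a unit vector, regarded as part of the parameter. ∎

## 4 Main result

We now state the iteration (12)–(16) of [1]. Start from $V^0_{i,s}=0$. Given $V^k_{i,s}$, agent $i$ forms the feedback
$$u^k_{i,s}(t,z)=-R_i^{-1}g_i(z_i)'E_i'\nabla V^k_{i,s}(t,z).\tag{9}$$
It runs (4) from zero initial values to produce
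$$F^k_{i,s}(t,z)\quad\text{from the input}\quad\phi_i\big(z,u^k_{i,s}(t,z)\big),\tag{10}$$
$$l^k_{i,s}(t,z)\quad\text{from the input}\quad\psi_i\big(z,u^k_{i,s}(t,z)\big),\tag{11}$$
$$x^k_{i,s}(t)\quad\text{from the input}\quad NE_ix_{i0}+\int_0^t\phi_i\big(x^k_{i,s-1},u^k_{i,s-1}(\tau,x^k_{i,s-1})\big)\,d\tau.\tag{12}$$
It then solves
$$\partial_tV^{k+1}_{i,s}+(\nabla V^{k+1}_{i,s})'F^k_{i,s}+l^k_{i,s}=0,\qquad V^{k+1}_{i,s}(T,\cdot)=0.\tag{13}$$

In [1] these functions are displayed with the argument $x^k_{i,s}$. Equation (13) determines the gradient in (9) only when the state is a free variable, so we read them as functions of $z$. Algorithm 2 of [1] uses them in the same way.

**Assumption 1.** $R=\mathrm{diag}\{R_1,\dots,R_N\}$.

**Assumption 2.** The iterates $V^k_{i,s}$ exist in $C^1$, and the following hold with constants independent of $i,k,s,t$:

(a) $\|\phi_i(z,u^k_{i,s}(t,z))\|\le c(1+\|z\|)$ for some $c>0$;

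(b) on each ball, $u^k_{i,s}(t,\cdot)$ and $u^*(t,\cdot)$ are bounded and Lipschitz.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\varepsilon>0$ there is an integer $W$ such that, for all $k,s>W$, all $i$ and all $t\in[0,T]$,*
$$\|x^k_{i,s}(t)-x(t)\|<\varepsilon,\tag{14}$$
$$\|F^k_{i,s}(t,x^k_{i,s}(t))-F(t,x(t))\|<\varepsilon,\tag{15}$$
$$|l^k_{i,s}(t,x^k_{i,s}(t))-l(t,x(t))|<\varepsilon,\tag{16}$$
$$|V^{k+1}_{i,s}(t,x^k_{i,s}(t))-V(t,x(t))|<\varepsilon.\tag{17}$$
*Moreover, $V^k_{i,s}$, $u^k_{i,s}$, $F^k_{i,s}$, $l^k_{i,s}$ converge to $V$, $u_i^*$, $F$, $l$ as $k,s\to\infty$, uniformly on bounded sets.*

**Proof.** See Appendix A. ∎

The controller estimate in Theorem 2 of [1] is an immediate consequence.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $U(t)$ have the blocks $u^W_{i,W}(t,x^W_{i,W}(t))$. For every $\varepsilon>0$ and all large $W$, we have $\|U(t)-u^*(t,x(t))\|<\varepsilon$ on $[0,T]$.*

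**Proof.** Combine (14) with the locally uniform convergence of $u^k_{i,s}$ and the continuity of $u^*$. ∎

**Remark 2.** One may also run (10) and (11) with their inputs evaluated at $z=x^k_{i,s}(t)$, as the notation of [1] suggests. By Theorem 1 these inputs are bounded, and their means tend to $F(t,x(t))$ and $l(t,x(t))$. Lemma 2(b) then gives (15) and (16) for the resulting functions of $t$ as well.

## 5 Application to particular systems

### 5.1 When the bounds on the iterates hold

If $cT\le1$, the proof of (14)–(17) uses its hypotheses only on $[0,T]\times B$. Here $B$ is a closed ball determined by $x_0$, $G$ and $(\delta_s)$; see Remark 3 in Appendix A. This leads to a result with no hypothesis on the iterates.

**Proposition 1.** *Let Assumption 1 hold and let $f_i,g_i$ be real analytic. There is $T_0>0$ such that, if $T\le T_0$ and $V$ is $C^2$ on $[0,T]\times B$, then Assumption 2 holds on that set with $cT\le1$. Consequently (14)–(17) hold.*

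**Proof.** See Appendix B. ∎

The vehicle model simulated in [1] is analytic, but we do not claim that the horizon used there is below $T_0$.

For linear agents, Assumption 2 is necessary for the last assertion of Theorem 1.

**Proposition 2.** *Let Assumption 1 hold, with $f_i$ linear, $g_i$ constant, and $\delta_s<1$ for $s\ge2$. Then Assumption 2 holds if and only if $V^k_{i,s}\to V$ and $l^k_{i,s}\to l$ uniformly on bounded sets.*

**Proof.** One direction is Theorem 1. For the other, note that (13) reduces to a linear matrix differential equation. By induction on $k$ and Lemma 2(a), each $V^k_{i,s}$ is a quadratic form in $z$, and its matrix is bounded in $i,s,t$ for each fixed $k$. The limit $V$ is then quadratic too. It remains to bound the gains of the linear feedbacks (9) for large $k$.

Choose $W$ such that $V^k_{i,s}$ and $l^k_{i,s}$ are uniformly bounded on the unit ball for $k,s>W$. The first bound controls the gains for these indices. Averaging (11) over the agents gives
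$$\frac1N\sum_il^k_{i,s}=\frac12\sum_{r=1}^s\pi_{s,r}\Big(z'Qz+\sum_j\|u^k_{j,r}\|^2_{R_j}\Big),\qquad \pi_{s,r}=\delta_r\prod_{\nu=r+1}^s(1-\delta_\nu)>0.\tag{18}$$
Taking $s=W+1$ controls the gains of $u^k_{j,r}$ for $k>W$ and $r\le W$. ∎

### 5.2 Counterexamples to the unrestricted statement

In all three examples $n=m=1$, $\kappa=2$ and $\delta_s=1/s$. Each satisfies the hypotheses of [1], read as in Remark 1.

**Example 1 (coupled control weight).** Take two adjacent agents with $f_i=0$, $g_i=1$, $Q=I$ and $x_0=(1,1)'$. The weights
$$R=\begin{pmatrix}2&0\\0&2\end{pmatrix}\qquad\text{and}\qquad R=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$$
produce the same iterates, since (9)–(13) contain only the diagonal of $R$. The optimal states are $x_0\cosh(\mu(T-t))/\cosh(\mu T)$, with $\mu=2^{-1/2}$ and $\mu=1$ respectively. Hence (14) cannot hold for both.

**Example 2 (superlinear growth).** Take two adjacent agents with $f_i(z_i)=-z_i^3$, $g_i=0$, $Q=0$, $R=I$, $x_{i0}=2$ and $T=5$. Then $V=0$ and $x(t)$ is bounded. The recursion (12) involves neither $k$ nor the value functions, so this example does not depend on how (13) is read.

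The first coordinates $p_s$ and $\tilde p_s$ of $x^k_{1,s}$ and $x^k_{2,s}$ satisfy $p_1=4$, $\tilde p_1=0$ and
$$p_s=\Big(\frac12-\frac1s\Big)p_{s-1}+\frac12\tilde p_{s-1}+\frac2s\Big(2-\int_0^tp_{s-1}^3\,d\tau\Big),\qquad \tilde p_s=\Big(\frac12-\frac1s\Big)\tilde p_{s-1}+\frac12p_{s-1}.$$
Thus $p_s$ is a polynomial of degree $d_s=(3^{s-1}-1)/2$. The modulus $\alpha_s$ of its leading coefficient satisfies $\alpha_1=4$ and $\alpha_s=2\alpha_{s-1}^3/(sd_s)$. Induction gives $\alpha_s\ge3^s$, because $4\cdot9^{s-1}/s\ge3^s$ for $s\ge2$.

By Pólya's theorem [13], the real points where a monic polynomial of positive degree has modulus at most $2$ form a set of measure at most $4$. For each $s\ge2$, therefore, $|p_s|>2\cdot3^s$ on a subset of $[0,5]$ of measure at least $1$. The times lying in infinitely many of these subsets also have measure at least $1$. At each such time, (14) fails.

**Example 3 (linear agents, diagonal weights).** Take the path $1-2-3$, for which $\theta=1/2$. Let $f_i=0$, $g_i=1$, $R=I$, $Q=\mathrm{diag}\{0,1,0\}$, $x_0=(0,1,0)'$ and $T=2$. The optimal state has $x_2(t)=\cosh(2-t)/\cosh2>0$. As in the proof of Proposition 2, the bounds of Assumption 2 hold for each fixed $k$.

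By induction, all $V^k_{i,s}$ and $l^k_{i,s}$ are multiples of $z_2^2$, and agents 1 and 3 have zero inputs in (10)–(11). For agent 2, recursion (4) gives $y_{2,1}=b_{2,1}$ and $y_{2,2}=\frac12(b_{2,2}-b_{2,1})$. Write $V^k_{2,1}=\frac12p_kz_2^2$ and $V^k_{2,2}=\frac12P_kz_2^2$. In the variable $\tau=T-t$, equation (13) becomes
$$\dot p_{k+1}=3(1+p_k^2-2p_kp_{k+1}),\qquad \dot P_{k+1}=3(p_k-P_k)P_{k+1}+\tfrac32(P_k^2-p_k^2),\tag{19}$$
with zero initial values.

Suppose that (14) and (16) hold on $[0,2]$ for $\varepsilon=\frac12\min_tx_2(t)$ and all $k,s>W$. Fix $s=W+2$. The second coordinate of every $x^k_{i,s}(t)$ exceeds $\varepsilon$, so the coefficient of $z_2^2$ in $l^k_{i,s}$ is bounded in $t$ and $k>W$. By (18), $Z_k=(p_k,P_k)$ is uniformly bounded on $[0,2]$.

It follows from (19) that $d(\tau)=\limsup_{k,k'\to\infty}\sup_{[0,\tau]}\|Z_k-Z_{k'}\|$ satisfies $d(\tau)\le C\int_0^\tau d$. Hence $d=0$, and $Z_k$ converges uniformly to a solution on $[0,2]$ of
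$$\dot p=3(1-p^2),\qquad \dot P=-\tfrac32(p-P)^2,\qquad p(0)=P(0)=0.$$
Here $p=\tanh3\tau$. The difference $q=p-P$ satisfies $q(1)\ge\tanh3>2/3$ and $\dot q\ge\frac32q^2$, so it blows up before $\tau=2$. This contradiction shows that the uniformity in $k$ cannot be dropped from Assumption 2.

## Appendix A. Proof of Theorem 1

By Assumption 2(a) and Lemma 2(a), $\|F^k_{i,s}\|\le a(1+\|z\|)$ with $a=\Gamma c$. Fix $\rho>1$ and put
$$D_t=\{(\tau,z):\ t\le\tau\le T,\ 1+\|z\|\le\rho e^{a\tau}\}.$$
A solution of $\dot\xi=F^k_{i,s}(\tau,\xi)$ that starts in $D_t$ exists up to time $T$ and stays in $D_t$. Any bounded set lies in $D_0$ when $\rho$ is large.

**Step 1: values and feedbacks.** Define the error and the residual
$$w^k_{i,s}=V^k_{i,s}-V,\qquad h^k_{i,s}=\partial_tV+\nabla V'F^k_{i,s}+l^k_{i,s}.$$
By (13), the derivative of $w^{k+1}_{i,s}$ along $\xi$ is $-h^k_{i,s}$. Since the error vanishes at time $T$,
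$$w^{k+1}_{i,s}(t,z)=\int_t^Th^k_{i,s}(\tau,\xi(\tau))\,d\tau,\qquad \xi(t)=z.\tag{A.1}$$

At each point $(t,z)$, the residual itself obeys (4). Its initial value is $\partial_tV$, and its inputs are the brackets in (7) with $v_i=u^k_{i,s}$. These are uniformly bounded on $D_0$, hence so are the residuals and the errors. By Lemma 1, the mean input is
$$\frac12\sum_j\|u^k_{j,s}-u_j^*\|^2_{R_j}\ \ge0.\tag{A.2}$$
Lemma 2(b) applied to $-h^k_{i,s}$ gives $\overline{\lim}\sup_{D_0}(-h^k_{i,s})\le0$. Since $\rho$ is arbitrary, (A.1) yields
$$\overline{\lim}\,\sup_K\,(-w^k_{i,s})\le0\qquad\text{for every bounded set }K.\tag{A.3}$$

Next we bound the feedback error by the value error. Fix $i,k,s$ and $(t,z)\in D_0$, and set $v=(u^k_{i,s}-u_i^*)(t,z)$. With $t$ frozen, follow the curve
$$\frac{d\zeta}{d\sigma}=E_ig_i(\zeta_i)v,\qquad \zeta(0)=z.$$
Because $\|v\|\le C$, there is $\eta>0$, independent of $i,k,s,t,z$, such that $\|\zeta(\sigma)-z\|\le C\sigma\|v\|\le1$ for $0\le\sigma\le\eta$. By (9), Assumption 1 and the Lipschitz bound in Assumption 2(b),
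$$\frac{d}{d\sigma}w^k_{i,s}(t,\zeta)=-v'R_i\,(u^k_{i,s}-u_i^*)(t,\zeta)\le-(1-C\sigma)\|v\|^2_{R_i}.$$
Decrease $\eta$ so that $C\eta\le1$, and integrate:
$$\frac\eta2\|v\|^2_{R_i}\le w^k_{i,s}(t,z)-w^k_{i,s}(t,\zeta(\eta)).$$
Let $e(t)=\overline{\lim}\sup_{D_t}|w^k_{i,s}|$. Applying (A.3) to the last term gives
$$\overline{\lim}\,\sup_{D_t}\ \tfrac12\|u^k_{i,s}-u_i^*\|^2_{R_i}\le e(t)/\eta.\tag{A.4}$$

By (A.2), (A.4) and Lemma 2(b), we have $\overline{\lim}\sup_{D_t}|h^k_{i,s}|\le Ne(t)/\eta$. On the other hand, (A.1) gives
$$\sup_{D_t}|w^{k+1}_{i,s}|\le\int_t^T\sup_{D_\tau}|h^k_{i,s}|\,d\tau.$$
Take the supremum over $i$ and $k,s>W$, and let $W\to\infty$. The integrands are uniformly bounded and monotone in $\tau$, so dominated convergence gives
$$e(t)\le\frac N\eta\int_t^Te(\tau)\,d\tau.$$
Gronwall's inequality yields $e=0$. Together with (A.4), this proves $V^k_{i,s}\to V$ and $u^k_{i,s}\to u_i^*$ uniformly on $D_0$.

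The differences $F^k_{i,s}-F$ and $l^k_{i,s}-l$ obey (4) with bounded data, and their mean inputs now tend to zero uniformly on $D_0$. By Lemma 2(b), so do the differences. This proves the last assertion of the theorem. It also shows that $\|F\|\le a(1+\|z\|)$. Since $F$ is locally Lipschitz in $z$, the optimal state exists and is unique on $[0,T]$.

**Step 2: states.** Stack the $x^k_{i,s}$ into a vector $X_s$ and put $m_s=\sup_te^{-2ct}\|X_s(t)\|$. By Assumption 2(a), the stacked input of (12) satisfies
$$\|b_s(t)\|\le M+c\int_0^t\|X_{s-1}\|\,d\tau\le e^{2ct}\Big(M+\frac{m_{s-1}}2\Big),\qquad M=N\|x_0\|+\sqrt N\,cT.$$
Thus (8) gives $m_s\le(\gamma_s+\delta_s/2)m_{s-1}+\delta_sM$, with $m_0=0$. For $s>s_0$ the right side is a convex combination of $m_{s-1}$ and $2M$. Hence $\|x^k_{i,s}(t)\|\le\rho_0$, where $\rho_0$ depends only on $x_0$, $G$, $(\delta_s)$ and an upper bound for $cT$.

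The difference $x^k_{i,s}(t)-x(t)$ therefore obeys (4) with bounded data. Its mean input is
$$\frac1N\sum_j\int_0^t\Big[\phi_j\big(x^k_{j,s-1},u^k_{j,s-1}(\tau,x^k_{j,s-1})\big)-\phi_j\big(x,u_j^*(\tau,x)\big)\Big]d\tau.$$
By Step 1, replacing $u^k_{j,s-1}$ with $u_j^*$ changes this by a quantity that tends to zero uniformly in $t$. The maps $z\mapsto\phi_j(z,u_j^*(\tau,z))$ are Lipschitz on balls. So Lemma 2(b) and dominated convergence show that
$$d(t):=\overline{\lim}\,\sup_{\tau\le t}\|x^k_{i,s}(\tau)-x(\tau)\|\le C\int_0^td(\tau)\,d\tau.$$
Hence $d=0$, which is (14). The estimates (15)–(17) follow from (14), Step 1 and the uniform continuity of $F$, $l$ and $V$ on compact sets. ∎

**Remark 3.** Suppose that $cT\le1$, so that $aT\le\Gamma$. To obtain (14)–(17), it suffices to take $\rho=2+\rho_0+\|x_0\|$ and to derive (A.3) with $\rho e^\Gamma+1$ in place of $\rho$. Every point used then lies in the ball $B=\{z:\|z\|\le(\rho e^\Gamma+1)e^\Gamma\}$, which depends only on $x_0$, $G$ and $(\delta_s)$.

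## Appendix B. Proof of Proposition 1

Each outer iteration loses one derivative. We compensate with a shrinking complex domain, as in Nagumo's approach to the Cauchy-Kovalevskaya theorem [14].

Choose $r_0\in(0,1]$ such that $f$ and $g$ extend holomorphically to a neighborhood of $\{z\in\mathbb C^{nN}:\mathrm{dist}(z,B)\le r_0\}$. For $\lambda\ge1$ and $T\le r_0/(2\lambda)$, set
$$\Delta(t,z)=r_0-\lambda(T-t)-\mathrm{dist}(z,B),\qquad \Omega=\{(t,z):0\le t\le T,\ \Delta>0\}.$$
Below, $C$ is also independent of $\lambda$ and $T$. We claim that, for large $\lambda$, every $V^k_{i,s}$ is $C^1$ on $\Omega$, holomorphic in $z$ and real for real $z$, with
$$\|\nabla V^k_{i,s}\|\le1,\qquad \|\nabla^2V^k_{i,s}\|\le\Delta^{-1/2}.\tag{B.1}$$

This holds for $k=0$. Assume it for some $k$ and all $i,s$. Cauchy's estimate on a ball of radius $\Delta/2$ bounds the third derivatives by $C\Delta^{-3/2}$. Since $\Delta\le1$, the inputs in (10)–(11) and their first and second $z$-derivatives are bounded by $C$, $C\Delta^{-1/2}$ and $C\Delta^{-3/2}$ respectively. Lemma 2(a), applied at each point to each derivative, gives the same bounds for $F^k_{i,s}$ and $l^k_{i,s}$.

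Take $\lambda\ge2C$. Along the solution of $\dot\xi=F^k_{i,s}(\tau,\xi)$ starting at $(t,z)\in\Omega$,
$$\Delta(\tau,\xi(\tau))\ge\Delta(t,z)+\lambda(\tau-t)/2.$$
The curve therefore stays in $\Omega$, and along it
$$\int_t^T\Delta^{-1/2}d\tau\le\frac2\lambda,\qquad \int_t^T\Delta^{-3/2}d\tau\le\frac4\lambda\,\Delta(t,z)^{-1/2}.$$
Consequently $V^{k+1}_{i,s}(t,z)=\int_t^Tl^k_{i,s}(\tau,\xi(\tau))\,d\tau$ solves (13) and has the required regularity. Any $C^1$ solution on the real part of $\Omega$ is given by this formula.

Let $p$ and $P$ be the gradient and Hessian of $V^{k+1}_{i,s}$ along $\xi$. Both vanish at time $T$, and differentiating (13) gives
$$\|\dot p\|\le C\Delta^{-1/2}(1+\|p\|),\qquad \|\dot P\|\le C\Delta^{-1/2}\|P\|+C\Delta^{-3/2}(1+\|p\|).$$
Gronwall's inequality yields $\|p\|\le C/\lambda$ and $\|P(t)\|\le(C/\lambda)\Delta(t,z)^{-1/2}$. A large $\lambda$, independent of $k$, completes the induction.

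On $[0,T]\times B$ we have $\Delta\ge r_0/2$. Hence (B.1) gives the bounds of Assumption 2 for the iterates, with $c$ independent of $T$. The bounds for $u^*$ hold because $V$ is $C^2$. Take $T_0=\min\{r_0/(2\lambda),1/c\}$ and apply Remark 3. ∎
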